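# On the Positive Semidefiniteness of a Kernel for Regularized Volterra Series Identification of Wiener-Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Mu and Chen recently designed a kernel with nonzero off-diagonal blocks for the Volterra maps of Wiener-Hammerstein (WH) systems. It is built from two positive semidefinite kernels $\kappa_1,\kappa_2$ and a function $\zeta$, and their main theorem states that it is positive semidefinite whenever $\kappa_1(t,s)-\zeta(t)\zeta(s)$ is. In this paper, we prove this theorem in full by computing one expectation: the kernel is the second moment of an explicit random Volterra series. The same series then gives their convolution formula for the output kernel matrix, provided that the model memory covers the whole cascade. Finally, for Wiener systems and separable inputs, a degree count recovers their low-rank factorization, with the smaller rank that they obtained only for the block-diagonal kernel.

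**Keywords:** Wiener-Hammerstein systems, Volterra series, kernel-based regularization, positive semidefinite kernels.

## 1 Introduction

Kernel-based regularization [1] handles the many coefficients of a Volterra series by a quadratic penalty, which is specified by a positive semidefinite kernel matrix. In the designs of [2,3,4], Volterra maps of different orders are uncoupled, so positive semidefiniteness can be checked one diagonal block at a time. Xu, Mu and Chen [5] designed a kernel for Wiener-Hammerstein (WH) systems that couples all orders. Its validity is the content of [5, Theorem 3.1], which we regard as their main theorem because the whole method rests on it.

The only earlier proof known to us is in [5, Appendix A.2]. It first removes the second linear block by means of the convolution theorem and the Schur product theorem. It then proceeds in four steps: a tensor expansion of the quadratic form, a recursion between two families of auxiliary forms, an inequality between consecutive orders, and the chaining of these inequalities.

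In this paper, we replace the reduction and all four steps by one identity. The hypothesis of the theorem says exactly that some random impulse response has mean $\zeta$ and second moment $\kappa_1$. We insert independent copies of it into the formula for the Volterra maps of a WH system. When two such maps are multiplied and averaged, a copy that occurs in both contributes $\kappa_1$, and a copy that occurs in only one contributes $\zeta$. The result is the kernel of [5]. The proof needs only the existence of a Gaussian vector with given mean and covariance, and the product rule for expectations of independent variables.

Representing a product of kernels by a product of independent random variables is a classical device, familiar from the probabilistic proof of the Schur product theorem. The closest use that we know is by Kar and Karnick [6, Lemma 7], who represent powers of an inner product by products of independent, centered, random linear forms. In Volterra series identification, Dalla Libera, Carli and Pillonetto [4] use products of linear kernels, and Kilic and Batselier [7] put centered Gaussian priors on the factors of a tensor decomposition. Our observation is that factors with a *nonzero mean*, *shared between the orders*, produce precisely the off-diagonal blocks of [5].

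Section 2 recalls the setting and states the problem. Section 3 presents the main theorem, and Section 4 revisits the two computational theorems of [5]. Section 5 concludes. The proofs are collected in Appendix A, where the main proof, A.1, depends on no other result of this paper or of [5].

## 2 Preliminary and Problem Statement

Consider the Volterra series of order $M$ and memory length $L$,

$$
y(t)=\sum_{m=1}^M\ \sum_{\boldsymbol t_m\in\{0,\dots,L-1\}^m}h_m(\boldsymbol t_m)\prod_{i=1}^m u(t-t_i)+e(t),\qquad t=1,\dots,N. \tag{1}
$$

Here $u$ is the input, $y$ is the output, $e$ is white Gaussian noise with variance $\sigma^2>0$, $\boldsymbol t_m=(t_1,\dots,t_m)$, and $h_m$ is the $m$-th Volterra map. Inputs before time $1$ are either known or set to zero.

### 2.1 The kernel-based regularization method

Write (1) as $y(t)=\phi(t)\theta+e(t)$, where $\theta$ stacks the coefficients $h_m(\boldsymbol t_m)$ and the row $\phi(t)$ stacks the matching input monomials. A kernel matrix $P$ determines the *output kernel* $\mathcal Q(t,s)=\phi(t)P\phi(s)^T$ and the output kernel matrix $Q=[\mathcal Q(t,s)]_{t,s=1}^N$. For $P\succeq0$ and $Y=[y(1),\dots,y(N)]^T$, the predicted output and the empirical Bayes cost are

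$$
\hat y(t)=[\mathcal Q(t,1),\dots,\mathcal Q(t,N)]\,(Q+\sigma^2I_N)^{-1}Y, \tag{2}
$$

$$
Y^T(Q+\sigma^2I_N)^{-1}Y+\log\det(Q+\sigma^2I_N). \tag{3}
$$

### 2.2 Wiener-Hammerstein systems

A WH system is the cascade of a linear block with impulse response $g_1$, a static polynomial with real coefficients $a_m$, and a linear block with impulse response $g_2$. If both responses have length $n$, its Volterra maps are

$$
h_m(\boldsymbol t_m)=a_m\sum_{\xi=0}^{n-1}g_2(\xi)\prod_{i=1}^m g_1(t_i-\xi). \tag{4}
$$

Let $\kappa_1,\kappa_2$ be real symmetric positive semidefinite kernels, and let $\zeta$ be a real function. For $1\le p\le q\le M$, the kernel of [5] between $h_p$ and $h_q$ is

$$
\mathcal K_{pq}(\boldsymbol t_p,\boldsymbol s_q)=a_pa_q\sum_{\xi,\xi'=0}^{n-1}\kappa_2(\xi,\xi')\prod_{i=1}^{p}\kappa_1(t_i-\xi,s_i-\xi')\prod_{i=p+1}^{q}\zeta(s_i-\xi'), \tag{5}
$$

and $\mathcal K_{qp}(\boldsymbol s_q,\boldsymbol t_p)=\mathcal K_{pq}(\boldsymbol t_p,\boldsymbol s_q)$. From now on, $P$ is the symmetric matrix with these entries, indexed in the same way as $\theta$.

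Formula (5) evaluates $\kappa_1$ and $\zeta$ only on the finite set $T=\{1-n,\dots,L-1\}$. If they are specified on fewer lags, for example on the nonnegative ones, both are extended by zero. This preserves the positive semidefiniteness of $\kappa_1(t,s)-\zeta(t)\zeta(s)$.

We write $K_1$, $K_2$ and $\boldsymbol\zeta$ for the restrictions of $\kappa_1$, $\kappa_2$ and $\zeta$ to $\{0,\dots,n-1\}$. The *Wiener case* is $K_2=\operatorname{diag}(1,0,\dots,0)$.

**Remark 2.1.** In [5], one symbol $n$ serves for both $L$ and $n$. The model there also has a constant term $h_0$, which enters neither the kernel (5) nor the proof of its validity. We omit it, since appending a nonnegative diagonal entry for $h_0$ does not affect positive semidefiniteness.

### 2.3 Problem statement

Our main task is to prove directly that $P\succeq0$ under the hypothesis of [5]. A secondary task is to use the same argument to obtain the structure of $Q$ that makes (2) and (3) cheap to evaluate.

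## 3 Validity of the Kernel Design

**Theorem 3.1** ([5, Theorem 3.1]). *Let $M,L,n\ge1$ and $a_1,\dots,a_M\in\mathbb R$. If the kernels $\kappa_2(t,s)$ and $\kappa_1(t,s)-\zeta(t)\zeta(s)$ are positive semidefinite, then so is the matrix $P$ defined by (5).*

The proof replaces $g_2$ and the $m$ occurrences of $g_1$ in (4) by independent random impulse responses.

The hypothesis holds for both designs that [5] bases on the diagonal correlated kernel.

**Corollary 3.1** ([5, Corollary 3.1]). *Let $\kappa_2$ be positive semidefinite. For $t,s\ge0$, let $\kappa_1(t,s)=c^2e^{-\alpha(t+s)}e^{-\beta|t-s|}$, with $c\in\mathbb R$, $\alpha>0$ and $\beta\ge0$. Then $P\succeq0$ for each of the choices*

1. $\zeta(t)=c\,e^{-(\alpha+\beta)t}$;
2. $\zeta(t)=2c\,e^{(\beta-\alpha)t}\sum_{i=1}^{l}\omega_i^{-2}\sin(\omega_ie^{-2\beta t})$, *where $l\ge1$ and $\omega_i=(i-\frac12)\pi$.*

**Remark 3.1.** The hypothesis on $\zeta$ cannot be weakened in general. Consider the Wiener case with $L=n$, $M\ge2$, $a_1a_2\ne0$ and $K_1\ne0$, and choose $b$ with $b^TK_1b>0$. Given $z\in\mathbb R^n$, let $v$ have first-order entries $-(\boldsymbol\zeta^Tz)\,b(t_1)/a_1$, second-order entries $b(t_1)z(t_2)/a_2$, and all other entries zero. Then

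$$
v^TPv=(b^TK_1b)\;z^T(K_1-\boldsymbol\zeta\boldsymbol\zeta^T)z,
$$

so $P\succeq0$ forces $K_1\succeq\boldsymbol\zeta\boldsymbol\zeta^T$.

## 4 Computational Aspects

As in [5], we assume $n\le N$ and count arithmetic operations. Statements about (2) and (3) presuppose $P\succeq0$.

### 4.1 Construction of the output kernel matrix

Define

$$
X(t,s)=\sum_{\tau,\tau'=0}^{n-1}\kappa_1(\tau,\tau')u(t-\tau)u(s-\tau'),\qquad \psi(t)=\sum_{\tau=0}^{n-1}\zeta(\tau)u(t-\tau),
$$

and, with $x_+=\max(x,0)$,

$$
\mathcal Q^{\mathrm w}(t,s)=\sum_{p,q=1}^Ma_pa_q\,X(t,s)^{\min(p,q)}\,\psi(t)^{(p-q)_+}\,\psi(s)^{(q-p)_+}. \tag{6}
$$

**Theorem 4.1** (cf. [5, Theorem 4.1]). *Suppose that $\kappa_1$ and $\zeta$ vanish whenever an argument lies outside $\{0,\dots,n-1\}$. Suppose also that $L\ge2n-1$, or that $L\ge n$ in the Wiener case. Then*

$$
\mathcal Q(t,s)=\sum_{\xi,\xi'=0}^{n-1}\kappa_2(\xi,\xi')\,\mathcal Q^{\mathrm w}(t-\xi,s-\xi'). \tag{7}
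$$

*For fixed $M$, the matrix $Q$ and the quantities (2) and (3) can be computed in $O(N^3)$ operations.*

**Remark 4.1.** The assumptions say that the model retains every lag of a cascade of two blocks of length $n$. They are not stated in [5, Theorem 4.1], but its proof uses them when it shifts the summation variables, and (7) can fail without them. For example, take $L=n=2$, $M=a_1=1$, $\zeta=0$ and $K_1=K_2=\operatorname{diag}(0,1)$. Then $P=0$, whereas the right side of (7) is $u(t-2)u(s-2)$. Theorem 3.1 needs no such assumption.

### 4.2 A special case: separable inputs

Following [5,8], suppose that

$$
u(t-\tau)=\sum_{j=1}^r\pi_j(t)\rho_j(\tau),\qquad \tau=0,\dots,n-1, \tag{8}
$$

at all training and prediction times $t$. Put

$$
\gamma_m=\binom{r+m-1}{m},\qquad d=\sum_{m=1}^M\gamma_m=\binom{r+M}{M}-1.
$$

The symmetric kernel $\kappa_1$ is called *extended $k$-semiseparable* if $\kappa_1(t,s)=\sum_{j=1}^k\mu_j(t)\nu_j(s)$ for $t\ge s$, with given functions $\mu_j,\nu_j$.

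**Theorem 4.2** (cf. [5, Theorem 4.2]). *Consider the Wiener case with $L=n$, and assume (8). Then $Q=UV^T$ with $U,V\in\mathbb R^{N\times d}$, and (2) and (3) can be computed in $O(Nd^2+n^2r)$ operations. If $\kappa_1$ is extended $k$-semiseparable, then $O(Nd^2+nrk)$ operations suffice, which is $O(Nd^2)$ for fixed $k$.*

**Remark 4.2.** The statement in [5] has $\gamma=\gamma_M+2\sum_{m<M}\gamma_m$ in place of $d$. Since $d\le\gamma$, it follows by appending zero columns to $U$ and $V$. The value $d$ is obtained in [5] for the block-diagonal kernel, so the off-diagonal blocks do not increase this bound. For $r=M=5$, for instance, $d=251$ and $\gamma=376$.

## 5 Conclusion

The kernel of Xu, Mu and Chen is the second moment of the WH formula (4) with independent random factors. This proves its positive semidefiniteness and identifies $\zeta$ as the mean of the first linear block. When no lag of the cascade is discarded, it also yields the output kernel. For Wiener systems with separable inputs, the rank bound then follows by counting monomials.

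## A Appendix

### A.1 Proof of Theorem 3.1

By hypothesis, there exist independent, possibly degenerate, Gaussian vectors $w\in\mathbb R^n$ and $x_1,\dots,x_M\in\mathbb R^T$ such that $w$ has mean zero and covariance $\kappa_2$, and each $x_i$ has mean $\zeta$ and covariance $\kappa_1(t,s)-\zeta(t)\zeta(s)$. Thus

$$
\mathbb E[w(\xi)w(\xi')]=\kappa_2(\xi,\xi'),\qquad \mathbb E[x_i(t)x_i(s)]=\kappa_1(t,s),\qquad \mathbb E[x_i(t)]=\zeta(t).
$$

Let $\Theta$ be the random vector with entries

$$
H_m(\boldsymbol t_m)=a_m\sum_{\xi=0}^{n-1}w(\xi)\prod_{i=1}^mx_i(t_i-\xi). \tag{9}
$$

For $p\le q$, independence gives

$$
\begin{aligned}
&\mathbb E[H_p(\boldsymbol t_p)H_q(\boldsymbol s_q)]\\
&\quad=a_pa_q\sum_{\xi,\xi'=0}^{n-1}\mathbb E[w(\xi)w(\xi')]\prod_{i=1}^p\mathbb E[x_i(t_i-\xi)x_i(s_i-\xi')]\prod_{i=p+1}^q\mathbb E[x_i(s_i-\xi')],
\end{aligned}
$$

which is (5). Hence $P=\mathbb E[\Theta\Theta^T]$, and $v^TPv=\mathbb E[(v^T\Theta)^2]\ge0$ for every $v$. ∎

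### A.2 Proof of Corollary 3.1

For $t\ge0$, let $f_t=c\,e^{(\beta-\alpha)t}\,\mathbf 1_{[0,e^{-2\beta t}]}\in L^2[0,1]$. Since $|t-s|=2\max(t,s)-t-s$, we have $\kappa_1(t,s)=\langle f_t,f_s\rangle$. If $\zeta(t)=\langle f_t,\chi\rangle$ with $\|\chi\|\le1$, then the Cauchy-Schwarz inequality gives, for every finitely supported real sequence $(v_t)$,

$$
\Big(\sum_tv_t\zeta(t)\Big)^2\le\Big\|\sum_tv_tf_t\Big\|^2=\sum_{t,s}v_tv_s\kappa_1(t,s),
$$

so Theorem 3.1 applies. The first choice of $\zeta$ comes from $\chi=1$. The second comes from $\chi(z)=\sum_{i=1}^l2\omega_i^{-1}\cos(\omega_iz)$. These cosines are orthogonal with squared norm $1/2$, so

$$
\|\chi\|^2=\frac8{\pi^2}\sum_{i=1}^l\frac1{(2i-1)^2}\le1.\qquad∎
$$

### A.3 Proof of Theorem 4.1

We may assume $K_1\succeq\boldsymbol\zeta\boldsymbol\zeta^T$ when proving (7). Indeed, after $K_1$ is replaced by $K_1+\lambda I_n$, this holds for all large $\lambda$, and both sides of (7) are polynomials in $\lambda$.

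Take $\Theta$ from (9). Almost surely, each $x_i$ vanishes outside $\{0,\dots,n-1\}$, and in the Wiener case $w(\xi)=0$ for $\xi>0$. By the assumption on $L$, every nonzero term of (9) therefore has its lags in $\{0,\dots,L-1\}$. Summing over each lag separately gives

$$
\phi(t)\Theta=\sum_{\xi=0}^{n-1}w(\xi)F(t-\xi),
$$

where

$$
F(t)=\sum_{m=1}^Ma_m\prod_{i=1}^mZ_i(t),\qquad Z_i(t)=\sum_{\tau=0}^{n-1}x_i(\tau)u(t-\tau).
$$

The $Z_i$ are independent, with mean $\psi$ and second moment $X$, so $\mathbb E[F(t)F(s)]=\mathcal Q^{\mathrm w}(t,s)$. Since $w$ is independent of $F$ and $\mathcal Q(t,s)=\mathbb E[(\phi(t)\Theta)(\phi(s)\Theta)]$, we obtain (7).

Including one prediction time, (7) requires $\mathcal Q^{\mathrm w}$ at pairs of fewer than $3N$ times. Tabulating $X$ and $\psi$ by matrix multiplication costs $O(N^2n)$, and tabulating (6) costs $O(M^2N^2)$. The convolution (7) costs $O(N^2\log N)$ by the fast Fourier transform. A Cholesky factorization of $Q+\sigma^2I_N$ then gives (2) and (3) in $O(N^3)$ operations. ∎

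### A.4 Proof of Theorem 4.2

Here $P$ involves $\kappa_1$ and $\zeta$ only on $\{0,\dots,n-1\}$, so Theorem 4.1 gives $\mathcal Q=\mathcal Q^{\mathrm w}$. Let $\boldsymbol\pi(t)=[\pi_1(t),\dots,\pi_r(t)]^T$, $R=[\rho_j(\tau)]\in\mathbb R^{n\times r}$ and $S=R^TK_1R$. For fixed $s$, define two linear forms in $z\in\mathbb R^r$,

$$
A(z)=z^TS\boldsymbol\pi(s),\qquad B(z)=z^TR^T\boldsymbol\zeta .
$$

By (8), their values at $z=\boldsymbol\pi(t)$ are $X(t,s)$ and $\psi(t)$. By (6), $\mathcal Q(t,s)$ is therefore the value at $\boldsymbol\pi(t)$ of the polynomial

$$
\sum_{p=1}^Ma_p\Big(D_p+A^p\sum_{q=p}^Ma_q\psi(s)^{q-p}\Big),\qquad D_p=\sum_{q=1}^{p-1}a_qA^qB^{p-q}. \tag{10}
$$

The $p$-th summand is homogeneous of degree $p$, and there are exactly $d$ monomials of degrees $1,\dots,M$ in $r$ variables. Let row $t$ of $U$ list their values at $\boldsymbol\pi(t)$, and let row $s$ of $V$ list their coefficients in (10). Then $Q=UV^T$.

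We now count operations. Forming $K_1R$ costs $O(n^2r)$. In the semiseparable case it costs $O(nrk)$, by the known running-sum evaluation [9] of

$$
(K_1\rho)(t)=\sum_{j=1}^k\Big(\mu_j(t)\sum_{s\le t}\nu_j(s)\rho(s)+\nu_j(t)\sum_{s>t}\mu_j(s)\rho(s)\Big).
$$

Forming $S$ and $R^T\boldsymbol\zeta$ costs a further $O(nr^2)$. Since $D_1=0$ and $D_{p+1}=B(D_p+a_pA^p)$, expanding (10) takes at most $2M$ multiplications by a linear form, each costing $O(rd)$. The monomials $z_j^m$ are distinct, so $rM\le d$. Hence each row of $V$ costs $O(d^2)$, while each row of $U$ costs $O(d)$.

If $d\le N$, put $G=\sigma^2I_d+V^TU$ and use, as in [5], the standard identities

$$
\det(Q+\sigma^2I_N)=\sigma^{2(N-d)}\det G,\qquad (Q+\sigma^2I_N)^{-1}Y=\sigma^{-2}\big(Y-UG^{-1}V^TY\big).
$$

If $d>N$, form and factor $UV^T+\sigma^2I_N$ directly. Either route gives (3) in $O(Nd^2)$ operations. Finally, (2) is the row of monomials at $\boldsymbol\pi(t)$ multiplied by $V^T(Q+\sigma^2I_N)^{-1}Y$, which costs a further $O(Nd)$. ∎
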